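# Uniform Hölder Stability of Subdifferentials on Solid Cones of Functions

Claude

*Autonomous unpublished manuscript*

Two finite convex functions on $\mathbb{R}^n$ at uniform distance $\delta$ have subdifferentials whose graphs lie at distance $O(\sqrt\delta)$. We determine which other classes of functions behave in this way. The classes considered are the closed, convex, translation invariant cones of continuous functions that are solid, meaning that they contain all smooth perturbations with small Hessian of some quadratic form. On such a cone, either the graph of the subdifferential has no modulus of uniform continuity, or Clarke's subdifferential obeys the $(1/2)$-Hölder estimate of the convex case. The second alternative occurs exactly when the directions along which all members are convex, and those along which all members are concave, have Krasnosel'skii genera adding up to $n$. It is also equivalent to a Minty parametrization and to the uniqueness of critical values, and it yields $(1/2)$-Hölder calmness at almost every point. For $n\le 2$ only convex, concave and convex-concave functions arise, whereas further classes exist for every $n\ge3$.

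*Keywords:* Subdifferentials, uniform stability, saddle functions, Krasnosel'skii genus, Hölder calmness.

*2020 Mathematics Subject Classification:* 49J52, 49J53, 26B25, 55M20, 90C31.

## 1. Introduction

Let $\mathcal C$ be a class of continuous functions $f\colon\mathbb{R}^n\to\mathbb{R}$ and consider, for its locally Lipschitz members, the mapping

$$\mathcal S(f,x):=\partial f(x),$$

where $\partial$ is Clarke's subdifferential. We write $\mathbb B$ and $\mathbb S$ for the Euclidean closed unit ball and unit sphere, and a prime for transposition. Matrices carry the operator norm. Once a point $x_0$ is given, we put

$$d_\alpha(f,g):=\max_{x\in x_0+\alpha\mathbb B}|f(x)-g(x)|,\qquad\alpha>0.$$

For the class $\Gamma$ of finite convex functions, Beer, Cánovas, López and Parra [5, Theorem 3.4] proved that

$$\partial f_1(x_0)\subset\partial f_2\big(x_0+\sqrt\delta\,\mathbb B\big)+\kappa\sqrt\delta\,\mathbb B\quad\text{whenever } d_\alpha(f_1,f_2)\le\delta\le\alpha^2, \tag{1}$$

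with $\kappa=4$. They applied this to convex inequality systems in [6]. The estimate is uniform: it involves no nominal function and no bound on slopes or curvatures. We ask which property of $\Gamma$ is responsible for it, and which other classes share that property.

We answer this question for all *admissible* classes. These are the convex cones of continuous functions that, like $\Gamma$, are closed, translation invariant and solid (Definition 2.1). Let $D_+\subset\mathbb S$ be the set of directions along which all members of such a class are convex, and $D_-$ the set along which all are concave. Our main result, Theorem 3.3, says that (1) holds on the class, for some $\kappa$, if and only if

$$\gamma(D_+)+\gamma(D_-)=n, \tag{2}$$

where $\gamma$ is the Krasnosel'skii genus. If (2) fails, no other modulus can replace $\sqrt\delta$, even for smooth functions. If (2) holds, then $f_2$ may be any locally Lipschitz function, and the constant is explicit, equal to $4$ for $\Gamma$. Condition (2) also characterizes the admissible classes that retain two other features of convex analysis: Minty's theorem [12], and the fact that all stationary points of a function have the same value.

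Convex-concave functions satisfy (2), with $D_\pm$ the unit spheres of two complementary subspaces. Since the genus is a topological invariant, these spheres may be bent. For instance, (1) holds for the continuous functions on $\mathbb{R}^3$ that are convex along $(1,0,0)$ and concave along all the directions $(\frac16\cos3\theta,\cos\theta,\sin\theta)$. Some of these functions cannot be made convex-concave, even locally, by a $C^2$ change of variables and the addition of a $C^2$ function.

The qualitative antecedents of (1) are Attouch's theorem [3], Rockafellar's Theorems 24.5 and 35.7 in [17] for convex and saddle functions, and Poliquin's extension [15] to primal-lower-nice functions. Square root estimates appear in Attouch and Wets [4] for convex functions and in Davis and Drusvyatskiy [9] for weakly convex ones. In all these classes the subdifferential is monotone up to a correction term or, for saddle functions, a change of signs [18]. Without monotonicity, Vichery [19] studied the persistence of homological subgradients under uniform limits, and Chassé and Leclercq [7] obtained square root estimates for Lagrangian submanifolds under bounds on their geometry. We know of no earlier necessary and sufficient condition on a class of functions for (1).

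The paper is organized as follows. Section 2 contains the definitions and translates (2) into a property of matrices. Section 3 proves the lower estimates and the main theorem. Section 4 describes the classes satisfying (2), and Section 5 obtains upper estimates and Hölder calmness on them. Conclusions are given in Section 6.

## 2. Preliminaries and first results

Throughout, *smooth* means $C^\infty$, and convergence of functions is uniform on bounded sets. The *mollifications* $f_k$ of a continuous function $f$ are its convolutions with $k^n\vartheta(k\,\cdot)$, where $\vartheta$ is a fixed smooth probability density supported in $\mathbb B$.

### 2.1. On Clarke's subdifferential

Let $g$ be locally Lipschitz. The mapping $\partial g$ is upper semicontinuous, with nonempty compact convex values, and $\partial g(x)$ is the convex hull of the limits of $\nabla g(x_i)$ along sequences $x_i\to x$ avoiding any prescribed null set [8, Section 2.1 and Theorem 2.5.1]. For convex $g$ this is the usual subdifferential. Gradients of mollifications are averages of nearby gradients, and so

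$$x_k\to x\ \Longrightarrow\ \{\nabla g_k(x_k)\}\text{ is bounded, with cluster points in }\partial g(x). \tag{3}$$

A point $x$ is *stationary*, and $g(x)$ is a *critical value*, if $0\in\partial g(x)$.

### 2.2. On solid cones of functions

A *cone* of functions is a nonempty set of continuous functions on $\mathbb{R}^n$ that is stable under multiplication by nonnegative scalars.

**Definition 2.1.** Let $A$ be a symmetric matrix and $q(x):=\frac12x'Ax$. A cone $\mathcal C$ is *solid, with matrix $A$*, if

$$f+q+h\in\mathcal C\quad\text{for all } f\in\mathcal C\text{ and all smooth } h\text{ with }\sup_{\mathbb{R}^n}\|\nabla^2h\|\le1.$$

An *admissible class* is a solid cone that is convex, closed, and invariant under translations of the variable. To a solid cone with matrix $A$ we attach the constant

$$\kappa:=2(1+\|A\|).$$

For a convex cone, solidity just asks that $q+h\in\mathcal C$, and the bound $1$ is a normalization. The class $\Gamma$ is admissible with $A=I$.

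A *classical saddle class* consists of the functions that are convex on the cosets of $E$ and concave on those of $F$, for a decomposition $\mathbb{R}^n=E\oplus F$ in which either summand may be trivial. It is admissible. If $F=E^\perp$, we can take $A=I$ on $E$ and $A=-I$ on $F$, so that $\kappa=4$.

**Remark 2.2.** (On the exponent) No solid cone admits an estimate of better order than (1). Indeed, it contains $q$ and $f:=q+\delta\sin(x_1/\sqrt\delta)$. If $\nabla f(0)\in\nabla q(\varepsilon\mathbb B)+\varepsilon\mathbb B$, then $\varepsilon\ge\sqrt\delta/(1+\|A\|)$.

**Lemma 2.3.** *Let $\mathcal C$ be admissible and $f\in\mathcal C$. Then the mollifications of $f$ belong to $\mathcal C$. If $f$ is locally Lipschitz and $u\in\partial f(x_0)$, there are smooth $p_i\in\mathcal C$ with $p_i\to f$ and $\nabla p_i(x_0)\to u$.*

*Proof.* Each $f_k$ is a limit of convex combinations of translates of $f$, which proves the first assertion.

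The vectors $u$ for which such $p_i$ exist form a convex set. It therefore suffices to treat $u=\lim\nabla f(x_i)$, where $x_i\to x_0$ and each $x_i$ is a Lebesgue point of $\nabla f$. Choose $k_i\ge i$ with $\|\nabla f_{k_i}(x_i)-\nabla f(x_i)\|\le1/i$, and take $p_i:=f_{k_i}(\cdot+x_i-x_0)$. □

### 2.3. On the genus and convex cones of matrices

The *genus* $\gamma(D)$ of a closed symmetric set $D\subset\mathbb S$ is the least $j$ for which there is an odd continuous map $D\to\mathbb{R}^j\setminus\{0\}$, with $\gamma(\emptyset)=0$ (see [16, Chapter 7]). It is monotone under inclusion, and the Borsuk–Ulam theorem states that $\gamma(\mathbb S)=n$. If $D$ omits a point $\xi$ of $\mathbb S$, projecting onto $\xi^\perp$ shows that $\gamma(D)<n$. Any odd continuous map $D\to\mathbb{R}^j$ has an odd continuous extension to $\mathbb S$, namely the odd part of a Tietze extension.

The next proof uses the bundle of eigenspaces over a convex family of quadratic forms. This idea comes from the work of Agrachev [1] and Agrachev and Lerario [2] on the homology of sets defined by quadratic inequalities.

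**Proposition 2.4.** *Let $K$ be a convex cone of symmetric matrices containing $A+I$ and $A-I$, and put*

$$D_\pm:=\{\xi\in\mathbb S:\ \pm\,\xi'M\xi\ge0\text{ for all }M\in K\}.$$

*Then $\gamma(D_+)+\gamma(D_-)\le n$. Equality holds if and only if no matrix of $K+A$ has an eigenvalue in $]-1,1[$.*

*Proof.* The assumption gives $\xi'A\xi\ge1$ on $D_+$ and $\xi'A\xi\le-1$ on $D_-$. Let $N=M+A-\mu I$ with $M\in K$ and $|\mu|<1$. The form of $N$ is positive on $D_+$, so the orthogonal projection onto the positive spectral subspace of $N$ does not vanish on $D_+$. Hence $N$ has at least $\gamma(D_+)$ positive eigenvalues. Likewise it has at least $\gamma(D_-)$ negative ones. This proves the inequality. In the case of equality $N$ is nonsingular, so $\mu$ is not an eigenvalue of $M+A$.

Conversely, suppose that the convex set $K+A$ consists of nonsingular matrices. All of them then have the same number $k$ of positive eigenvalues. We show that $j:=\gamma(D_+)\ge k$.

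Take an odd continuous map $\varphi\colon\mathbb S\to\mathbb{R}^j$ with no zero on $D_+$, and let $Z:=\varphi^{-1}(0)$. If $Z$ is empty, then $j\ge n$ and we are done. Otherwise, since $Z\cap D_+=\emptyset$ and $K$ is a cone, each $\xi\in Z$ satisfies $\xi'N\xi<0$ for some $N\in K+A$. By compactness, finitely many matrices $N_1,\dots,N_m$ suffice. On $Z$ define the even continuous weights

$$\lambda_i(\xi):=\frac{\max\{-\xi'N_i\xi,0\}}{\sum_l\max\{-\xi'N_l\xi,0\}}.$$

Writing $N(\lambda):=\sum_i\lambda_iN_i$, we have $\xi'N(\lambda(\xi))\xi<0$ on $Z$.

As $\lambda$ ranges over the unit simplex, the negative spectral subspaces of $N(\lambda)$ form a vector bundle of rank $n-k$. This bundle is trivial, because the simplex is contractible. Composing a trivialization with the orthogonal projections gives linear maps $T(\lambda)\colon\mathbb{R}^n\to\mathbb{R}^{n-k}$, continuous in $\lambda$, whose kernels are the positive spectral subspaces of $N(\lambda)$.

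Thus $\psi(\xi):=T(\lambda(\xi))\xi$ is odd and has no zero on $Z$. Extend it to an odd continuous map on $\mathbb S$. Then $(\varphi,\psi)$ maps $\mathbb S$ into $\mathbb{R}^{j+n-k}\setminus\{0\}$, and the Borsuk–Ulam theorem yields $j\ge k$. The same argument for $-K$ and $-A$ gives $\gamma(D_-)\ge n-k$. □

For an admissible class $\mathcal C$ with matrix $A$, we apply this result to

$$K(\mathcal C):=\{\nabla^2f(x):\ f\in\mathcal C\text{ smooth},\ x\in\mathbb{R}^n\}.$$

By translation invariance it suffices to take $x=0$, so $K(\mathcal C)$ is a convex cone. It contains $A\pm I$. Since smooth members are dense in $\mathcal C$ by Lemma 2.3, the corresponding set $D_+$ consists of the $\xi\in\mathbb S$ such that every $f\in\mathcal C$ is convex on every line parallel to $\xi$. The same holds for $D_-$ and concavity. These are the sets in (2).

## 3. Lower Hölder type estimates for subdifferentials

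The proof of (1) in [5] minimizes a perturbed function on a ball. The following lemma replaces that step at a critical point of arbitrary index. It is a quantitative instance of the linking method (see [16]), and it requires no upper bound on the Hessian.

**Lemma 3.1.** *Let $F,G\colon\mathbb{R}^n\to\mathbb{R}$ be smooth, and let $c,r>0$ and $\delta\ge0$ satisfy $cr^2>2\delta$. Assume that $\nabla F(0)=0$, that $\|\nabla F(x)\|\ge c\|x\|$ for all $x$, and that $|F-G|\le\delta$ on $r\mathbb B$. Then $\|\nabla G(x)\|\le cr$ for some $x\in r\mathbb B$.*

*Proof.* We may assume $F(0)=0$. The growth condition makes $\nabla^2F(0)$ nonsingular, so $0$ is a hyperbolic zero of the complete vector field $-\nabla F/\sqrt{1+\|\nabla F\|^2}$. Let $W^+$ and $W^-$ be the sets of points whose orbits tend to $0$ in positive and in negative time, respectively. By the stable manifold theorem [14, Chapter 2], they are injectively immersed manifolds, tangent at $0$ to the positive and negative spectral subspaces of $\nabla^2F(0)$. Along an orbit $x(t)$ we have $-\frac{d}{dt}F(x)=\|\nabla F(x)\|\,\|\dot x\|\ge c\|x\|\,\|\dot x\|$. Integration gives

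$$F(x)\le-\tfrac c2\|x\|^2\ \text{ on }W^-,\qquad F(y)\ge\tfrac c2\|y\|^2\ \text{ on }W^+. \tag{4}$$

In particular, $W^-\cap W^+=\{0\}$.

We check that $W^-\cap r\mathbb B$ is compact in the manifold topology. This is trivial if $W^-=\{0\}$. Otherwise, let $\Delta$ be a compact disc around $0$ in $W^-$. By (4), $F\le-a<0$ on the boundary of $\Delta$, and every point of $W^-\setminus\Delta$ is reached from that boundary in positive time. The set $\{F\le-a\}$ is bounded away from $0$, so on it $F$ decreases along orbits at a rate bounded away from zero. As $F$ is bounded on $r\mathbb B$, the closed subset $W^-\cap r\mathbb B$ of $W^-$ is reached from $\Delta$ in bounded time, and is therefore compact. The same holds for $W^+\cap r\mathbb B$.

Suppose now that $\|\nabla G\|>cr$ on $r\mathbb B$. Choose $s\in\,]0,r[$ with $cs^2>2\delta$, and a smooth $\beta\colon\mathbb{R}^n\to[0,1]$ equal to $1$ on $s\mathbb B$ and supported in the interior of $r\mathbb B$. Let $\phi_t$ be the flow of $-\beta\nabla G/\|\nabla G\|$, extended by zero. On the $n$-dimensional manifold $W^-\times W^+$ consider

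$$H_t(x,y):=\phi_t(x)-y\in\mathbb{R}^n.$$

The flow preserves $r\mathbb B$ and fixes every point outside it. Hence the zeros of all the maps $H_t$ lie in the compact set $(W^-\cap r\mathbb B)\times(W^+\cap r\mathbb B)$. The only zero of $H_0$ is $(0,0)$, and it is regular. By homotopy invariance of the degree modulo $2$ [10, Chapter 5], every $H_t$ has a zero.

Take a zero $(x,y)$ for some $t>2\delta/(cr)$. By (4),

$$G(x)-G(y)+\tfrac c2\big(\|x\|^2+\|y\|^2\big)\le2\delta. \tag{5}$$

The function $G$ is nonincreasing along $\phi$, and it decreases at rate at least $cr$ inside $s\mathbb B$. By (5) and the choice of $t$, the orbit from $x$ to $y$ has a point outside $s\mathbb B$. Its speed is at most $1$, so it spends time at least $(s-\|x\|)_+$ in $s\mathbb B$ before that point, and at least $(s-\|y\|)_+$ after it. Since $r(s-\tau)_++\tau^2/2\ge s^2/2$ for all $\tau\ge0$, the left-hand side of (5) is at least $cs^2>2\delta$. This is a contradiction. □

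The next theorem needs neither convexity nor translation invariance of the cone.

**Theorem 3.2.** *For a solid cone $\mathcal C$ with matrix $A$, the following conditions are equivalent:*

(a) *for all $x_0$ and $\varepsilon>0$ there is $\delta>0$ such that*
$$\nabla f_1(x_0)\in\operatorname{conv}\nabla f_2(x_0+\varepsilon\mathbb B)+\varepsilon\mathbb B$$
*for all smooth $f_1,f_2\in\mathcal C$ with $\sup_{\mathbb{R}^n}|f_1-f_2|\le\delta$;*

(b) *every smooth $f\in\mathcal C$ has at most one critical value;*

(c) *for every smooth $f\in\mathcal C$ and every $x$, the matrix $\nabla^2f(x)+A$ has no eigenvalue in $]-1,1[$;*

(d) *for every smooth $f\in\mathcal C$, the map $\nabla f+A$ is a bijection of $\mathbb{R}^n$ with nonexpansive inverse;*

(e) *for every smooth $f\in\mathcal C$, every locally Lipschitz $g\colon\mathbb{R}^n\to\mathbb{R}$, and all $x_0$ and $r>0$,*
$$\nabla f(x_0)\in\partial g(x_0+r\mathbb B)+\frac\kappa r\,d_r(f,g)\,\mathbb B.$$

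*Proof.* (a) ⇒ (c) and (b) ⇒ (c). Suppose that $M:=\nabla^2f(x_0)+A$ satisfies $M\xi=\mu\xi$, with $f\in\mathcal C$ smooth, $\xi\in\mathbb S$ and $|\mu|<1$. Put $\eta:=(1-|\mu|)/2$, and write the Taylor expansion

$$(f+q)(x_0+y)=a+w'y+\tfrac12y'My+R(y).$$

Let $\chi$ be smooth, compactly supported and equal to $1$ on $\mathbb B$. For small $\rho>0$, the function

$$h_0(x_0+y):=-a-w'y-\tfrac\mu2(\xi'y)^2-\chi(y/\rho)R(y)$$

satisfies $\|\nabla^2h_0\|\le|\mu|+\eta$ everywhere. Set $F:=f+q+h_0$. By solidity, $F+h\in\mathcal C$ for every smooth $h$ with $\|\nabla^2h\|\le\eta$. Moreover,

$$F(x_0+y)=\tfrac12y'Ny\ \text{ for }y\in\rho\mathbb B,\qquad\text{where }N:=M-\mu\xi\xi'\text{ and }N\xi=0.$$

Choose a smooth compactly supported $b$ with $\|\nabla^2b\|\le\eta$ and $\xi'\nabla b(0)>0$. For $\lambda>0$, the functions

$$f_2:=\lambda F,\qquad f_1:=\lambda\big(F+\lambda^{-2}b(\lambda(\cdot-x_0))\big)$$

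belong to $\mathcal C$, and $\sup|f_1-f_2|\to0$ as $\lambda\to\infty$. However, $\xi'\nabla f_2=0$ on $x_0+\rho\mathbb B$, while $\xi'\nabla f_1(x_0)=\xi'\nabla b(0)$. Thus (a) fails.

Next, for $0<t<\rho/\pi$, the function $F+\eta t^2\cos(\xi'(\cdot-x_0)/t)$ belongs to $\mathcal C$. It is stationary at $x_0$ and at $x_0+\pi t\xi$, with values $\pm\eta t^2$. Thus (b) fails too.

(c) ⇒ (d). Hadamard's theorem [13, 5.3.10] states that a $C^1$ map of $\mathbb{R}^n$ whose Jacobian has a uniformly bounded inverse is a diffeomorphism onto $\mathbb{R}^n$. Here the inverse Jacobian has norm at most $1$, so the inverse map is nonexpansive.

(d) ⇒ (e). Assume first that $g$ is smooth. Let $\delta:=d_r(f,g)$ and $c>2\delta/r^2$, and put

$$F(y):=f(x_0+y)-\nabla f(x_0)'y+cq(y),\qquad G(y):=g(x_0+y)-\nabla f(x_0)'y+cq(y).$$

Condition (d) for $f/c$ gives $\|\nabla F(y)\|\ge c\|y\|$. Lemma 3.1 provides $y\in r\mathbb B$ with $\|\nabla G(y)\|\le cr$, whence

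$$\|\nabla g(x_0+y)-\nabla f(x_0)\|\le(1+\|A\|)\,cr.$$

Letting $c\downarrow2\delta/r^2$ and using compactness, we obtain (e). For a locally Lipschitz $g$, apply this to its mollifications and use (3).

(e) ⇒ (a). Take $r=\varepsilon$ and $\delta=\varepsilon^2/\kappa$.

(d) ⇒ (b). For $c>0$ let $F:=f+cq$. By (d), the map $P:=(\nabla F)^{-1}$ is $(1/c)$-Lipschitz on $\mathbb{R}^n$. Hence $|\frac d{dt}F(P(tw))|\le t\|w\|^2/c$ for almost all $t\in[0,1]$. Taking $w=\nabla F(x)$ gives $|F(x)-F(P(0))|\le\|\nabla F(x)\|^2/(2c)$. Therefore, for all $x,y$,

$$|f(x)-f(y)|\le c\,|q(x)-q(y)|+\frac{\|\nabla f(x)+cAx\|^2+\|\nabla f(y)+cAy\|^2}{2c}. \tag{6}$$

If $x$ and $y$ are stationary, the right-hand side tends to $0$ as $c\downarrow0$. □

### 3.1. Uniform estimates for nonsmooth functions

We come to the main result. Its first condition concerns only smooth functions and prescribes no rate.

**Theorem 3.3.** *Let $\mathcal C$ be an admissible class with matrix $A$, and let $\kappa=2(1+\|A\|)$. The following conditions are equivalent:*

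(i) *the uniform continuity condition* (a) *of Theorem 3.2 holds;*

(ii) *every $f\in\mathcal C$ is locally Lipschitz and, for every locally Lipschitz $g\colon\mathbb{R}^n\to\mathbb{R}$ and all $x_0$ and $r>0$,*
$$\partial f(x_0)\subset\partial g(x_0+r\mathbb B)+\frac\kappa r\,d_r(f,g)\,\mathbb B; \tag{7}$$

(iii) *every $f\in\mathcal C$ is locally Lipschitz, and $(\partial f+A)^{-1}$ is a single-valued nonexpansive map defined on all of $\mathbb{R}^n$;*

(iv) *every $f\in\mathcal C$ is locally Lipschitz and has at most one critical value;*

(v) $\gamma(D_+)+\gamma(D_-)=n$.

*Proof.* Each of (i)–(iv), restricted to smooth members, gives one of the conditions of Theorem 3.2. By Proposition 2.4 applied to $K(\mathcal C)$, condition (v) is equivalent to (c). It remains to derive (ii), (iii) and (iv) from (a)–(e). Fix $f\in\mathcal C$, and recall that its mollifications $f_k$ belong to $\mathcal C$.

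Condition (e) with $g=0$ and $r=1$ gives $\|\nabla f_k(x)\|\le\kappa\max_{x+\mathbb B}|f_k|$. Hence $f$ is locally Lipschitz.

Let $u\in\partial f(x_0)$, and take $p_i$ as in Lemma 2.3. By (e), there are $x_i\in x_0+r\mathbb B$ and $v_i\in\partial g(x_i)$ with $\|\nabla p_i(x_0)-v_i\|\le\kappa\,d_r(p_i,g)/r$. The graph of $\partial g$ over $x_0+r\mathbb B$ is compact, and passing to a subsequence proves (ii).

Applying (7) with $g=f_k$, and with radii tending to $0$ slowly enough, we obtain

$$u\in\partial f(x)\ \Longrightarrow\ \nabla f_k(x_k)\to u\ \text{ for some sequence }x_k\to x. \tag{8}$$

Let $u\in\partial f(x)$ and $v\in\partial f(y)$. Condition (d) for $f_k$, together with (8), yields

$$\|x-y\|\le\|(u+Ax)-(v+Ay)\|.$$

To prove surjectivity, take $w\in\mathbb{R}^n$ and solve $\nabla f_k(x_k)+Ax_k=w$. By (d) we have $\|x_k\|\le\|w-\nabla f_k(0)\|$, so $\{x_k\}$ has a cluster point $x$. By (3), $w\in\partial f(x)+Ax$. This proves (iii).

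Finally, let $x$ and $y$ be stationary points of $f$. Apply (6) to $f_k$ at the points given by (8) with $u=0$. Letting $k\to\infty$ and then $c\downarrow0$ gives $f(x)=f(y)$, which is (iv). □

We call an admissible class *stable* if it satisfies these conditions. The choice $r=\sqrt\delta$ in (7) gives (1). Conversely, (1) with any constant implies (i). Thus the stable classes are exactly the admissible classes on which (1) holds. For $\Gamma$ we recover [5, Theorem 3.4] with the same constant.

Members of a stable class need not be Clarke regular, but they obey an exact sum rule.

**Corollary 3.4.** *If $f$ and $g$ belong to a stable class, then $\partial(f+g)=\partial f+\partial g$.*

*Proof.* The inclusion $\subset$ is [8, Proposition 2.3.3]. Let $u\in\partial f(x_0)$ and $v\in\partial g(x_0)$. Adding the sequences given by Lemma 2.3, we find smooth members $p_i\to f+g$ with $\nabla p_i(x_0)\to u+v$. Apply (7) to the pairs $(p_i,f+g)$, with radii tending to $0$ slowly enough. Since $\partial(f+g)$ has closed graph, $u+v\in\partial(f+g)(x_0)$. □

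## 4. Description of the stable classes

Given closed symmetric sets $P,Q\subset\mathbb S$, let $\Gamma(P,Q)$ be the class of continuous functions that are convex on all lines with direction in $P$ and concave on all lines with direction in $Q$. We call $(P,Q)$ a *saddle pair* if $\gamma(P)+\gamma(Q)=n$ and some quadratic form is positive on $P$ and negative on $Q$.

**Theorem 4.1.** *For every saddle pair $(P,Q)$, the class $\Gamma(P,Q)$ is admissible and stable. An admissible class is stable if and only if it is contained in one of these classes.*

*Proof.* The set $\Gamma(P,Q)$ is a closed, convex, translation invariant cone. By compactness, a multiple of the separating form has a matrix $A$ with $\xi'A\xi\ge1$ on $P$ and $\xi'A\xi\le-1$ on $Q$. Then $\Gamma(P,Q)$ is solid with matrix $A$.

Any admissible $\mathcal C\subset\Gamma(P,Q)$ has $D_+\supset P$ and $D_-\supset Q$. Monotonicity of the genus and the inequality in Proposition 2.4 give (2).

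Conversely, if $\mathcal C$ is stable, then $(D_+,D_-)$ is a saddle pair, separated by $q$, and $\mathcal C\subset\Gamma(D_+,D_-)$. □

**Corollary 4.2.** (i) *A closed, convex, translation invariant cone that strictly contains $\Gamma$ is admissible and is not stable.*

(ii) *If $n\le2$, every stable class is contained in a classical saddle class.*

*Proof.* (i) The cone is solid with matrix $I$, and $D_-=\emptyset$. Stability would force $\gamma(D_+)=n$, that is, $D_+=\mathbb S$. All members would then be convex.

(ii) If one of the two genera equals $n$, then all members are convex or all are concave. Otherwise $n=2$, and $D_+$ and $D_-$ are nonempty and disjoint. One direction from each gives the required decomposition. □

In particular, no uniform estimate holds for separately convex functions or for continuous subharmonic functions when $n\ge2$. We turn to stable classes that are not classical.

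**Example 4.3.** Write $\mathbb{R}^n=\mathbb{R}^k\times\mathbb{R}^{n-k}$, with $0<k<n$. Let $\sigma_+$ be an odd continuous map from the unit sphere of $\mathbb{R}^k$ to $\mathbb{R}^{n-k}$, and $\sigma_-$ one from the unit sphere of $\mathbb{R}^{n-k}$ to $\mathbb{R}^k$. Assume $\|\sigma_\pm\|\le\tau<1$. Let $P$ and $Q$ consist of the normalizations of the vectors $(y,\sigma_+(y))$ and $(\sigma_-(z),z)$, respectively.

These sets are images of spheres under odd homeomorphisms, so $\gamma(P)=k$ and $\gamma(Q)=n-k$. The matrix

$$A=\frac{1+\tau^2}{1-\tau^2}\operatorname{diag}(I_k,-I_{n-k})$$

satisfies $\xi'A\xi\ge1$ on $P$ and $\xi'A\xi\le-1$ on $Q$. Hence (1) holds on $\Gamma(P,Q)$ with

$$\kappa=\frac4{1-\tau^2}.$$

This constant depends neither on $n$ nor on the moduli of continuity of $\sigma_\pm$.

**Proposition 4.4.** *For every $n\ge3$, one of the classes of Example 4.3 contains a function $f$ with the following property. There are no $C^2$ local diffeomorphism $\Phi$ fixing $0$, $C^2$ function $h$, and decomposition $\mathbb{R}^n=E\oplus F$ such that $f\circ\Phi+h$ is convex along $E$ and concave along $F$ near $0$.*

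*Proof.* Take $k=1$ and $\sigma_+=0$. For $z\in\mathbb{R}^{n-1}$ write $(z_1,z_2)=\rho(\cos\theta,\sin\theta)$, and put $\sigma_-(z):=\frac\rho6\cos3\theta$. For $j=0,1,2$ let $b_j:=(\cos\frac{2\pi j}3,\sin\frac{2\pi j}3,0,\dots,0)'$, and let $N_j$ be the matrix of the quadratic form

$$(y,z)\mapsto(y-b_j'z)^2-\tfrac45\|z\|^2.$$

With $t=\cos(\theta-2\pi j/3)$ we have

$$|\sigma_-(z)-b_j'z|=\rho\,\big|\tfrac23t^3-\tfrac32t\big|\le\tfrac{\sqrt3}2\rho.$$

So each of the three forms is positive on $P$ and negative on $Q$.

Each $N_j$ has $n-1$ negative eigenvalues. Moreover, there is no hyperplane on which all three forms are nonpositive. Such a hyperplane could not contain the $y$-axis, so it would have an equation $y=b'z$, with $\|b-b_j\|^2\le4/5$ for all $j$. But the mean of these three numbers is $\|b\|^2+1$. By compactness of the set of hyperplanes, both properties persist for all triples close enough to $(N_0,N_1,N_2)$.

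Let $N(\cdot)$ be a smooth periodic path in $\operatorname{conv}\{N_0,N_1,N_2\}$ visiting every vertex. For $0<\varepsilon<1$ define

$$f(x):=\tfrac12\|x\|^{-\varepsilon}\,x'N(\varepsilon\log\|x\|)\,x,\qquad f(0):=0.$$

This function is $C^1$, and uniformly in $x\ne0$,

$$\|x\|^\varepsilon\,\nabla^2f(x)=N(\varepsilon\log\|x\|)+O(\varepsilon).$$

For small $\varepsilon$, the form of $\nabla^2f(x)$ is therefore positive on $P$ and negative on $Q$. Thus $f$ has the required convexity or concavity on lines missing the origin, and by continuity on the remaining lines. Hence $f\in\Gamma(P,Q)$.

Along suitable sequences $x\to0$, the matrices $\|x\|^\varepsilon\nabla^2f(x)$ converge to limits $L_j=N_j+O(\varepsilon)$, for $j=0,1,2$. Fix $\varepsilon$ so small that $(L_0,L_1,L_2)$ has the two properties above.

Suppose that $\Phi,h,E,F$ exist. The Hessian of $f\circ\Phi+h$ at $\Phi^{-1}(x)$ equals $D\Phi'\,\nabla^2f(x)\,D\Phi$ plus a bounded term. Multiplying by $\|x\|^\varepsilon$ and passing to the limit, we find that each $L_j$ is nonnegative on $D\Phi(0)E$ and nonpositive on $D\Phi(0)F$. The first fact forces $\dim E\le1$. Then $D\Phi(0)F$ contains a hyperplane, which is a contradiction. □

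The last two examples show the role of the hypotheses in Theorem 3.3.

**Example 4.5.** (Solidity cannot be dropped) For $n\ge2$, the harmonic functions form a closed, convex, translation invariant cone with $D_\pm=\emptyset$. Nevertheless condition (i) holds, by the classical bound $\|\nabla f_1(x_0)-\nabla f_2(x_0)\|\le n\,d_r(f_1,f_2)/r$.

**Example 4.6.** (Uniformity cannot be dropped) On $\mathbb{R}^2$, let $\mathcal C$ consist of the functions $f=\lambda x_1^2+h$, where $\lambda\ge0$ and $\nabla h$ is $\lambda$-Lipschitz. We have $\lambda\le f(1,0)+f(-1,0)-2f(0,0)$. So, along any convergent sequence in $\mathcal C$, the gradients are equi-Lipschitz and converge uniformly on bounded sets. It follows that $\mathcal C$ is admissible with $A=\operatorname{diag}(2,0)$, and that $\mathcal S$ is single-valued and continuous on $\mathcal C\times\mathbb{R}^2$. Yet $\mathcal C$ is not stable, since condition (c) fails for $f=0$.

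## 5. Upper Hölder type estimates for subdifferentials

Let $e(U,V):=\sup_{u\in U}d(u,V)$ be the Hausdorff excess, and $d_H(U,V):=\max\{e(U,V),e(V,U)\}$. The mapping $\partial f_0$ is *calm* at a point $(x_0,u)$ of its graph if, for some $L\ge0$,

$$d(v,\partial f_0(x_0))\le L\|x-x_0\|$$

for all $(x,v)$ in the graph near $(x_0,u)$.

With (7) available, part (i) below follows the argument of [5, Section 4]. Part (ii) follows Mignot's argument [11] for monotone operators.

**Theorem 5.1.** *Let $\mathcal C$ be a stable class, $f_0\in\mathcal C$ and $\alpha>0$.*

(i) *Assume that $\partial f_0$ is calm at $(x_0,u)$ for every $u\in\partial f_0(x_0)$. Then there are $\kappa_1,\delta_1>0$ such that*
$$d_H\big(\partial f(x_0+\sqrt\delta\,\mathbb B),\,\partial f_0(x_0)\big)\le\kappa_1\sqrt\delta$$
*whenever $0<\delta\le\delta_1$, $f\in\mathcal C$ and $d_\alpha(f,f_0)\le\delta$.*

(ii) *The assumption in* (i) *holds for Lebesgue almost every $x_0$.*

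*Proof.* (i) By [5, Theorem 4.1], an upper semicontinuous mapping with a nonempty compact value at a point is upper Lipschitz there, provided that it is calm at every element of that value. Hence there is $\kappa_0$ with

$$\partial f_0(x_0+t\mathbb B)\subset\partial f_0(x_0)+\kappa_0t\,\mathbb B$$

for small $t>0$. Let $\delta$ be small, with $2\sqrt\delta\le\alpha$. Applying (7) with $r=\sqrt\delta$ at each point of $x_0+\sqrt\delta\,\mathbb B$, we get

$$\partial f(x_0+\sqrt\delta\,\mathbb B)\subset\partial f_0(x_0+2\sqrt\delta\,\mathbb B)+\kappa\sqrt\delta\,\mathbb B\subset\partial f_0(x_0)+(2\kappa_0+\kappa)\sqrt\delta\,\mathbb B.$$

The opposite excess is at most $\kappa\sqrt\delta$, by (1).

(ii) By Theorem 3.3(iii), the map $J:=(\partial f_0+A)^{-1}$ is Lipschitz on $\mathbb{R}^n$. Let $Z$ be the set of points where $J$ is not differentiable or has a singular derivative. By Rademacher's theorem and the area formula, $J(Z)$ is a null set.

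Take $x_0\notin J(Z)$ and $u\in\partial f_0(x_0)$. Then $w_0:=u+Ax_0\notin Z$, so $\|w-w_0\|\le L\|J(w)-x_0\|$ for some $L$ and all $w$ near $w_0$. For $(x,v)$ in the graph of $\partial f_0$ near $(x_0,u)$, the choice $w=v+Ax$ gives $\|v-u\|\le(L+\|A\|)\|x-x_0\|$. □

**Corollary 5.2.** *Let $\mathcal C$ be a stable class, $f_0\in\mathcal C$ and $\alpha>0$. For almost every $x_0$, the mapping $\mathcal S\colon\mathcal C\times\mathbb{R}^n\rightrightarrows\mathbb{R}^n$ is $(1/2)$-Hölder calm at $(f_0,x_0)$. That is, there is $\kappa_1>0$ such that*

$$e\big(\mathcal S(f,x),\mathcal S(f_0,x_0)\big)\le\kappa_1\max\{d_\alpha(f,f_0),\|x-x_0\|\}^{1/2}$$

*whenever this maximum is small enough.*

*Proof.* If the maximum is at most $\delta$, with $0<\delta\le\min\{\delta_1,1\}$, then $x\in x_0+\sqrt\delta\,\mathbb B$ and Theorem 5.1 applies. Let $\delta$ decrease to the maximum. □

## 6. Conclusions

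On every solid cone, uniform continuity of the gradient graphs of smooth members already implies a $(1/2)$-Hölder estimate (Theorem 3.2), and this exponent cannot be improved (Remark 2.2). If the cone is also closed, convex and translation invariant, the estimate extends to Clarke's subdifferential. It is then equivalent to the Minty parametrization, to the uniqueness of critical values, and to the genus identity (2) (Theorem 3.3).

The admissible classes with these properties are exactly those contained in $\Gamma(P,Q)$ for some saddle pair (Theorem 4.1). They go beyond the classical saddle classes precisely when $n\ge3$ (Corollary 4.2 and Proposition 4.4).

The classification depends on the uniform point of view of [5], since continuity of $\mathcal S$ alone does not imply (2) (Example 4.6). Cones that are not solid may satisfy uniform estimates for other reasons (Example 4.5), and they are not classified here.
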